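# Asynchronous iterations with flexible communication: contracting operators and faulty updates

Claude

*Autonomous unpublished manuscript*

**Abstract**

El Baz, Frommer and Spiteri proved that an asynchronous iteration with flexible communication reduces the error by a factor $\alpha<1$ per macro-iteration, provided that every update contracts by $\alpha$ in a weighted block maximum norm and every read obeys a norm constraint. We allow these hypotheses to fail, undetected and by arbitrary amounts, at infinitely many updates.

We add an acceptance test which uses one extra scalar per block and per message. The test and the state it protects are assumed reliable. If $\alpha$ and the norm are known, the factor $\alpha$ is preserved, and each faulty step costs at most a factor $10\alpha^{-4}$, whatever the size of the fault, the delays and the number $b$ of blocks. Without this knowledge a bound of the same form holds with other constants. For bounded delays this gives linear convergence up to a fault density of order $1/b$ in each block, and no deterministic rule guarantees it above $1/b$. For convergence without a rate we find a necessary and sufficient condition, within the class of deterministic rules that are not told the delays. For maximum norms it says that the fault density is below $1/2$.

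*MSC:* 65Y05; 65F10; 68M15

*Keywords:* Asynchronous iterations; Flexible communication; Fixed point methods; Fault tolerance

## 1. Introduction

Asynchronous methods let each processor continue with whatever data it has. This makes them attractive on very large or heterogeneous machines. On such machines, however, the data cannot always be trusted. A message may be altered in transit, a long obsolete value may reappear, a block may be read while it is being overwritten, or an inner solver may break down without reporting it. If these events stop after some time, a globally convergent method simply recovers. In a long computation they keep occurring, and a single one can undo all previous progress.

For the classical theory, which begins with Chazan and Miranker [5], we refer to the book [2] and the survey [10]. Flexible communication, in which processors also use partial updates and inner iterates, was analysed in [14] by means of partial orderings. El Baz, Frommer and Spiteri [8] treated contracting operators. Later work applies their theorem to convex optimization [7], and gives explicit rates for classical asynchronous iterations with bounded and unbounded delays [9]. These results require every update to be correct.

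Several authors have proposed rejecting suspicious updates; see [6] for recent references. Stoyanov and Webster [17] study synchronous fixed point iterations under random faults, and Anzt, Dongarra and Quintana-Ortí [1] protect the Jacobi method by componentwise tests. The closest method to ours is the asynchronous Jacobi variant of Vogl et al. [18]. It compares increments with a geometrically shrinking threshold, driven by a counter which travels with the data and is itself tested. The threshold requires singular value estimates and is never enlarged, and the resilience of the method is assessed numerically. For Q-learning with corrupted rewards, statistical error bounds are given in [13]. We know of no earlier convergence theorem for the model of [8] under persistent faults of arbitrary size and timing.

The aim of this paper is to provide such a theorem. Some safeguard is unavoidable, since the plain iteration copies every faulty value into the iterate. We use an acceptance radius which shrinks as the iteration proceeds and grows after each rejection, and we assume that this safeguard is executed reliably. Our main result, Theorem 2, is the estimate

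$$\|x^k-x^*\|_u\le C\,\beta^{\,p}\,\Gamma^{F(k)},\qquad \beta<1,$$

where $p$ counts the completed macro-iterations and $F(k)$ the faulty steps. It holds for all block norms and for unbounded delays. With suitable parameters and no faults it is exactly the estimate of [8].

We then ask how many faults can be tolerated. For a fixed contraction constant and a fixed delay bound, the critical fault density per block for linear convergence has order $1/b$ (Corollary 1 and Theorem 3). Theorem 4 gives the exact condition for convergence alone, for deterministic rules that are not told the delays. Theorem 5 obtains almost sure linear convergence under the same condition, when faults are independent, delays are bounded and every update reads all blocks.

Some ingredients have known counterparts. Enlarging and shrinking a range is the zooming idea of quantized control [3]. Charging each error a bounded setback is familiar from the coding of distributed protocols [16], where thresholds inversely proportional to the size of the network also occur [11]. The geometric constant in Theorem 4 is essentially the optimal factor for robust distance approximation [12]; see also [4,15]. We claim no new values of that constant.

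Section 2 sets up the models, Section 3 contains the convergence results and the lower bounds, and Section 4 treats linear systems.

## 2. Computational and mathematical models

Let $\mathbb R^n=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_b}$, with an arbitrary norm $\|\cdot\|_i$ and a weight $u_i>0$ on block $i$, and put

$$\|x\|_u=\max_i\|x_i\|_i/u_i .$$

We seek a fixed point $x^*$ of a map $H$. Processor $P_t$ owns the blocks in a set $S_t$, and these sets partition $\{1,\dots,b\}$. The method of [8] has the following form.

**Algorithm 1.** (Flexible communication, processor $P_t$)

```
loop
  collect the available values x̃_1, ..., x̃_b, final or intermediate
  for i ∈ S_t
    compute an approximation y_i to H_i(x̃)
    x_i ← y_i
```

Let $J_k$ be the set of blocks updated at step $k$. We call $(i,k)$ with $i\in J_k$ an *update* and $y_i^k$ its *proposal*. The mathematical model is

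$$y_i^k=G_i^k(\tilde x^k),\qquad x_i^{k+1}=\begin{cases}y_i^k,&i\in J_k,\\ x_i^k,&i\notin J_k.\end{cases}\tag{1}$$

Throughout we assume that

$$\text{each } i \text{ belongs to infinitely many } J_k .\tag{2}$$

The further hypotheses of [8] are that, for some $\alpha\in[0,1)$ and all $k$,

$$\|G^k(x)-x^*\|_u\le\alpha\|x-x^*\|_u\quad\text{for all }x,\tag{3}$$

$$\|\tilde x^k-x^*\|_u\le\|x^{s(k)}-x^*\|_u ,\tag{4}$$

where $x^{s(k)}=(x_1^{s_1(k)},\dots,x_b^{s_b(k)})$, $0\le s_j(k)\le k$ and $s_j(k)\to\infty$.

We retain only a consequence of (3) and (4), and only for some updates. Write $e_j^l=\|x_j^l-x_j^*\|_j/u_j$.

**Definition 1.** The updates of a run are divided into *sound* and *faulty* ones. Nothing is assumed about a faulty update. A sound update $(i,k)$ has a nonempty set $\Sigma_i^k$ of *sources* $(j,l)$, with *labels* $0\le l\le k$, such that

$$\|y_i^k-x_i^*\|_i/u_i\le\alpha\max_{(j,l)\in\Sigma_i^k}e_j^l ,\tag{5}$$

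$$\text{the smallest label in }\Sigma_i^k\text{ tends to }\infty\text{ as }k\to\infty\text{ along the sound updates.}\tag{6}$$

We denote by $F(k)$ the number of steps $l<k$ which contain a faulty update. The *fault density* of a block is the upper limit, as $m\to\infty$, of the proportion of faulty updates among its first $m$ updates.

Under (3) and (4) all updates are sound, with sources $(j,s_j(k))$, $j=1,\dots,b$. The processors do not know which updates are sound.

Macro-iterations are defined as usual, except that only sound reads matter. Put $k_0=0$. Given $k_p$, let $m_p\ge k_p$ be the least integer such that all sound updates at steps $k\ge m_p$ have only labels $\ge k_p$. Let $k_{p+1}$ be the least integer such that every block is updated at some step in $[m_p,k_{p+1})$. These integers exist by (2) and (6).

We say that a run has *delay bound* $D$ if every block is updated in any $D$ consecutive steps and sound updates at step $k$ have only labels $\ge k-D$. In that case $k_{p+1}\le k_p+2D$.

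We now give block $i$ a radius $r_i$, starting from a common value $r^0>0$. Every communicated value carries a *tag*. The tag of $x_i$ is $r_i$, and the tag of an intermediate result is the largest tag of the data from which it was computed. Fix $\theta\in(0,1)$ and any norms $|\cdot|_i$ on the blocks.

**Algorithm 2.** (Flexible communication with an acceptance radius, processor $P_t$)

```
loop
  collect the available values x̃_1, ..., x̃_b and their tags
  for i ∈ S_t
    compute an approximation y_i to H_i(x̃)
    r̃ ← largest tag of the data used
    if |y_i − x_i|_i ≤ r_i and θ² r̃ ≤ r_i
      x_i ← y_i ;  r_i ← θ max(r_i, r̃)
    else
      r_i ← r_i / θ
```

Thus, for $i\in J_k$,

$$(x_i^{k+1},r_i^{k+1})=\begin{cases}\big(y_i^k,\ \theta\max\{r_i^k,\tilde r_i^k\}\big)&\text{if }|y_i^k-x_i^k|_i\le r_i^k\text{ and }\theta^2\tilde r_i^k\le r_i^k,\\[2pt] \big(x_i^k,\ r_i^k/\theta\big)&\text{otherwise,}\end{cases}\tag{7}$$

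and nothing changes for $i\notin J_k$. At a faulty update both $y_i^k$ and $\tilde r_i^k$ are arbitrary. At a sound update we require, for a constant $\nu\ge1$,

$$\tilde r_i^k\le\max_{(j,l)\in\Sigma_i^k}r_j^l\le\nu\,\tilde r_i^k .\tag{8}$$

Tags which equal the largest radius of the sources are called *exact*; they give $\nu=1$. Finally, after multiplying $u$ by a constant, which does not affect (5), there is a $\chi\ge1$ with

$$|z|_i\le\|z\|_i/u_i\le\chi|z|_i\qquad\text{for all }i\text{ and }z\in\mathbb R^{n_i}.\tag{9}$$

If the block norms and weights are known, one can arrange $\chi=1$.

**Remark 1.** Model (7) presupposes that the owner stores $(x_i,r_i)$ and performs the test correctly. All communication, including the tags, and all evaluations of the operator may be unreliable. If a corrupted intermediate value spoils several updates, each of them counts as faulty.

## 3. Convergence results

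The result to be improved is Theorem 2 of [8], which we state with the estimate obtained in its proof.

**Theorem 1** ([8]). *Under (2)–(4), the iterates (1) satisfy $\|x^k-x^*\|_u\le\alpha^p\|x^0-x^*\|_u$ for $k\ge k_p$. In particular, $x^k\to x^*$.*

Our main result extends this estimate to runs with faults.

**Theorem 2.** *Consider iteration (7), with any $\theta\in(0,1)$ and $r^0>0$. Assume (2) and (9), and let the sound updates satisfy (5), (6) and (8) with $\alpha\in[0,1)$. Choose $a\in(0,1]$ such that*

$$\alpha^{1+a}\nu^a\le\theta^{2a},\tag{10}$$

*which holds for all small $a$. Put $E_0=\|x^0-x^*\|_u$ and*

$$\beta=\theta^a,\qquad \Gamma=\frac{10\chi^2}{\theta^4},\qquad C=\max\Big\{\frac{\theta r^0}{2},\ \frac{2E_0^{1+a}}{\theta\,(r^0)^a}\Big\}.$$

*Then, for every $p\ge0$,*

$$\|x^k-x^*\|_u\le C\,\beta^{\,p}\,\Gamma^{F(k)}\qquad\text{for all }k\ge k_p .\tag{11}$$

**Proof.** Neither the error nor the radius need decrease at a sound update. We therefore follow the quantity

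$$V_i^k=\max\Big\{\frac{\theta^2r_i^k}{4},\ \frac{(e_i^k)^{1+a}}{(r_i^k)^a}\Big\}.$$

Fix an update $(i,k)$. Write $e,r,V$ for $e_i^k,r_i^k,V_i^k$, write $e_+,r_+,V_+$ for their values at $k+1$, and put $\tilde r=\tilde r_i^k$. Note that $\theta\le\beta$.

*Sound updates.* Let $W$ be the maximum of $V_j^l$ over $(j,l)\in\Sigma_i^k\cup\{(i,k)\}$. We claim that

$$V_+\le\beta W.\tag{12}$$

Put $d=\|y_i^k-x_i^*\|_i/u_i$. By (8), every source satisfies $(e_j^l)^{1+a}\le W(\nu\tilde r)^a$. Hence (5), (10) and the first inequality in (8) give

$$d^{1+a}\le W(\theta^2\tilde r)^a,\qquad \theta^2\tilde r/4\le W.\tag{13}$$

If the proposal is accepted, then $e_+=d$ and $r_+=\theta\max\{r,\tilde r\}$. Therefore

$$\frac{\theta^2r_+}{4}\le\theta W,\qquad \frac{e_+^{1+a}}{r_+^a}\le\frac{W(\theta^2\tilde r)^a}{(\theta\tilde r)^a}=\beta W,$$

and (12) holds.

If the proposal is rejected, then $e_+=e$ and $r_+=r/\theta$, so $e_+^{1+a}/r_+^a\le\beta W$. Since $\theta^2r_+/4=\theta r/4$, it remains to show that $r\le4W$. If $r<\theta^2\tilde r$, this follows from (13). Otherwise $\theta^2\tilde r\le r$, and it is the first test in (7) that failed. Then $d^{1+a}\le Wr^a$ by (13), and $e^{1+a}\le Wr^a$ by the definition of $W$. Using (9) we get

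$$r<|y_i^k-x_i^k|_i\le d+e\le2\,(Wr^a)^{1/(1+a)} .$$

Thus $r<2^{1+a}W\le4W$, which proves (12).

*Faulty updates.* We claim that

$$V_+\le\beta\Gamma V.\tag{14}$$

Whatever the proposal and the tag are, (7) and (9) give $\theta r\le r_+\le r/\theta$ and $e_+\le e+\chi r$. So $\theta^2r_+/4\le V/\theta$. By convexity and $r\le4V/\theta^2$,

$$e_+^{1+a}\le2^a\big(e^{1+a}+\chi^{1+a}r^{1+a}\big)\le2\Big(1+\frac{4\chi^2}{\theta^2}\Big)Vr^a\le\frac{10\chi^2}{\theta^2}Vr^a .$$

As $r_+^a\ge\theta r^a$, both terms in $V_+$ are at most $10\chi^2\theta^{-3}V=\theta\Gamma V$. This proves (14).

*Induction.* Let $V^0=\max_iV_i^0$. We show that

$$V_i^k\le\beta^p\,\Gamma^{F(k)}V^0\qquad\text{for all }i\text{ and all }k\ge k_p .\tag{15}$$

For $p=0$ this follows from (12) and (14) by induction on $k$, because $F$ is nondecreasing.

Suppose that (15) holds for $p$, and let $k\ge k_{p+1}$. The last update of block $i$ before step $k$ occurs at a step $l\ge m_p\ge k_p$, and $V_i^k=V_i^{l+1}$. If this update is sound, all its labels lie in $[k_p,l]$, so (12) gives $V_i^k\le\beta^{p+1}\Gamma^{F(l)}V^0$. If it is faulty, (14) gives $V_i^k\le\beta^{p+1}\Gamma^{F(l)+1}V^0$, and $F(l)+1\le F(k)$. In both cases (15) holds for $p+1$.

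Finally, $(e_i^k)^{1+a}\le V_i^k(r_i^k)^a\le(4/\theta^2)^a(V_i^k)^{1+a}$. Since $a/(1+a)\le1/2$, we obtain $e_i^k\le2V_i^k/\theta$. As $C=2V^0/\theta$, (11) follows. □

**Remark 2.** Let the tags be exact. If $\theta\ge\alpha$, we may take $a=1$ and $\beta=\theta$. In particular, for $\theta=\alpha>0$, $\chi=1$ and $r^0=2E_0/\alpha>0$, estimate (11) reads

$$\|x^k-x^*\|_u\le\alpha^p\,(10\alpha^{-4})^{F(k)}\,\|x^0-x^*\|_u .$$

For $F(k)=0$ this is the bound of Theorem 1. Any other $r^0$ changes only $C$.

If $\theta<\alpha$, the choice $a=\ln\alpha/(2\ln\theta)$ gives $\beta=\sqrt\alpha$. The exponent $a$ occurs only in the analysis. So Algorithm 2 can be run with $\theta=1/2$, say, without knowing $\alpha$, $u$, the block norms, the initial error or the delays. We do not claim that $\Gamma$ is the smallest possible constant.

By *linear convergence* we mean $\limsup_k\|x^k-x^*\|_u^{1/k}<1$.

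**Corollary 1.** *In Theorem 2, suppose that the run has delay bound $D$ and that every block has fault density at most $\varepsilon$. Then the convergence is linear if*

$$\varepsilon<\frac{\ln(1/\beta)}{2Db\,\ln\Gamma}.$$

**Proof.** We have $k_p\le2Dp$ and $\limsup F(k)/k\le b\varepsilon$. By (11), $\limsup\|x^k-x^*\|_u^{1/k}\le\beta^{1/(2D)}\Gamma^{b\varepsilon}<1$. □

Bursts of faults of unbounded length are allowed here. We next show that the factor $1/b$ cannot be avoided.

**Definition 2.** A *rule* is a deterministic prescription which computes $x_i^{k+1}$, $i\in J_k$, from $x^0$ and from all sets $J_l$, reads $\tilde x^l$ and proposals of the steps $l\le k$. The other blocks stay unchanged. A rule may depend on $\alpha$, on the norms and on a bound for the fault density. It is not told the sources or which updates are faulty.

A run is *synchronous* if $J_k=\{1,\dots,b\}$, $\tilde x^k=x^k$, and sound updates at step $k$ have the sources $(j,k)$, $j=1,\dots,b$. In such runs a rule can compute exact tags itself, so Algorithm 2 is a rule.

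**Theorem 3.** *Let $b\ge2$, $0<\alpha<1$ and $\varepsilon>1/b$. There is a $\lambda>0$ with the following property. For every rule there are a point $x^*$ and a synchronous run, with fault density at most $\varepsilon$ in each block, such that $\|x^k-x^*\|_u\ge k^{-\lambda}$ for infinitely many $k$.*

**Proof.** Choose $\omega>1$, $\delta\in(0,1)$ and an integer $M\ge2$ with

$$(1+\omega^{-1}+\dots+\omega^{1-b})^{-1}+\delta\omega\le\varepsilon,\qquad 2/\alpha+2\le\delta M.\tag{16}$$

Choose $w_i\in\mathbb R^{n_i}$ with $\|w_i\|_i=u_i$, and linear functionals $\varphi_i$ with $\varphi_i(w_i)=1$ and $|\varphi_i(z)|\le\|z\|_i/u_i$. Divide the steps into consecutive phases $m=0,1,\dots$ of lengths $\lceil\omega^m\rceil$. In phase $m$, call the block $j\equiv m\pmod b$ *hidden*.

We construct nested closed intervals $I_i^m$ of length $M^{-m}$, starting from $I_i^0=[0,1]$ and $x^0=0$. Throughout phase $m$ the proposals are $y_i^k=(\min I_i^m)\,w_i$. This determines the iterates $x^k$ of the phase.

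Cut each $I_i^m$ into $M$ pieces of length $h=M^{-m-1}$. If $i$ is not hidden, let $I_i^{m+1}$ be the leftmost piece. For the hidden block $j$, say that step $k$ *hits* a piece if the distance from $\varphi_j(x_j^k)$ to that piece is less than $h/\alpha$. A step hits at most $2/\alpha+2$ pieces. So some piece is hit by at most a fraction $\delta$ of the steps of the phase. Let $I_j^{m+1}$ be such a piece, and call the steps which hit it *exceptional*.

Let $\xi_i$ be the common point of the $I_i^m$ and put $x_i^*=\xi_iw_i$. At a nonexceptional step of phase $m$,

$$\|x^k-x^*\|_u\ge|\varphi_j(x_j^k)-\xi_j|\ge h/\alpha,$$

while $\|y_i^k-x_i^*\|_i/u_i\le h$ for $i\ne j$. These updates satisfy (5), and we declare all others faulty.

The steps at which a given block is hidden have upper density equal to the first term in (16), as one sees at the ends of its hidden phases. The exceptional steps have upper density at most $\delta\omega$, because the ratio of consecutive phase endpoints tends to $\omega$. Hence each fault density is at most $\varepsilon$.

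Every phase $m\ge1$ contains a nonexceptional step $k$, and $k\ge\omega^{m-1}$. The error at that step is at least $M^{-2}k^{-\ln M/\ln\omega}$. We may therefore take $\lambda=1+\ln M/\ln\omega$. □

In synchronous runs $k_p=p$. By Remark 2 and Theorem 3, the supremum of the fault densities at which linear convergence can be guaranteed in such runs lies between

$$\frac1b\cdot\frac{\ln(1/\alpha)}{\ln(10\alpha^{-4})}\qquad\text{and}\qquad\frac1b .$$

If no rate is required, the number of blocks and the delays no longer matter. The answer then depends on the geometry of the block norms.

**Definition 3.** Fix a norm on $\mathbb R^d$ and $0\le\varepsilon<1/2$. Given a list of $N$ points, repetitions allowed, a closed ball $B(z,\rho)$ with $\rho>0$ is *heavy* if at most $\varepsilon N$ entries lie outside it. A point $x$ is a *$\kappa$-centre* of the list if $\|x-z\|\le\kappa\rho$ for every heavy ball. Let $\kappa(\varepsilon)$ be the infimum of the $\kappa\ge1$ for which every list has a $\kappa$-centre. For the norm $\|\cdot\|_i$ we write $\kappa_i(\varepsilon)$.

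For a weighted maximum norm on scalar entries, $\kappa(\varepsilon)=1$. Indeed, the entrywise median is a $1$-centre, since an interval containing more than half of a list of numbers contains their median. For a Euclidean norm, the geometric median gives $\kappa(\varepsilon)\le(1-\varepsilon)/\sqrt{1-2\varepsilon}$ [15, Lemma 2.1].

The next lemma is needed to settle the borderline cases.

**Lemma 1.** *Let $0\le\varepsilon<1/2$ and $\kappa=\kappa(\varepsilon)$.*

(i) *We have $\kappa\le2$, and every list has a $\kappa$-centre.*

(ii) *We have $\kappa(\varepsilon')=\kappa$ for all $\varepsilon'>\varepsilon$ sufficiently close to $\varepsilon$.*

(iii) *If $\kappa>1$, there are a list and finitely many heavy balls $B(z_j,\|z_j\|/\kappa)$, $z_j\ne0$, such that every $x$ satisfies $\|x-z_j\|\ge\|z_j\|$ for some $j$.*

**Proof.** By Helly's theorem, a family of compact convex sets in $\mathbb R^d$ has a common point if any $d+1$ of them do. So every list has a $t$-centre if and only if, for every list and any $d+1$ heavy balls $B(z_j,\rho_j)$, the dilates $B(z_j,t\rho_j)$ have a common point.

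(i) Two heavy balls share an entry of the list. Hence the centre of the smallest of the $d+1$ balls lies in all dilates with $t=2$. By compactness, the intersection property persists as $t\downarrow\kappa$.

(ii) Given a list and $d+1$ balls, let the *type* of an entry be the set of indices of the balls which do not contain it. Let $\mathcal P$ be the set of types that occur, and put

$$v(\mathcal P)=\min_\mu\max_j\sum_{T\in\mathcal P,\ j\in T}\mu_T ,$$

where $\mu$ ranges over the probability vectors on $\mathcal P$. This linear program has a rational minimizer.

If the balls are heavy for $\varepsilon'$, then $v(\mathcal P)\le\varepsilon'$. Conversely, suppose $v(\mathcal P)\le\varepsilon$. Repeating one entry of each type in the proportions of the minimizer gives a list for which the same balls are heavy for $\varepsilon$. There are only finitely many $\mathcal P$, so the length of this new list is bounded in terms of $d$.

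Now take $\varepsilon'<1/2$ such that no $v(\mathcal P)$ lies in $(\varepsilon,\varepsilon']$. The same $(d+1)$-tuples of balls then occur for $\varepsilon$ and for $\varepsilon'$, which proves (ii).

(iii) Let $1<t_1<t_2<\dots$ tend to $\kappa$. For each $m$ there are a list of bounded length and $d+1$ heavy balls whose $t_m$-dilates have no common point. Translate and scale so that the smallest ball is $B(0,1)$. Then $\rho_j\ge1$ and $\|z_j\|\le1+\rho_j$.

If $\rho_j\ge3/(t_1-1)$, the dilate of the $j$th ball contains $B(0,t_m)$, so we may replace that ball by $B(0,1)$. Afterwards, entries which lie in none of the balls may be moved to $0$. All data are now bounded uniformly in $m$.

Pass to a subsequence along which the length of the list and the incidences between entries and balls are constant, and all data converge. The limit balls are heavy for the limit list, and

$$\psi(x):=\max_j\|x-z_j\|/\rho_j\ge\kappa\qquad\text{for all }x .$$

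By (i), equality holds at some point, which we translate to $0$. Discard the indices with $\|z_j\|<\kappa\rho_j$. The maximum over the remaining indices is convex and agrees with $\psi$ near $0$. It therefore still has its global minimum $\kappa$ at $0$, which is the assertion. □

**Theorem 4.** *Let $0\le\alpha<1$ and $0\le\varepsilon\le1$. The following are equivalent.*

(a) *There is a rule such that, for every $x^*$ and $x^0$, we have $x^k\to x^*$ in every run which satisfies (2), (5) and (6) and has fault density at most $\varepsilon$ in each block.*

(b) *$\varepsilon<1/2$ and $\alpha\,\kappa_i(\varepsilon)<1$ for all $i$.*

**Proof.** Assume (b) and put $\gamma=\alpha\max_i\kappa_i(\varepsilon)<1$. By Lemma 1(ii), choose $\varepsilon'>\varepsilon$ with $\kappa_i(\varepsilon')=\kappa_i(\varepsilon)$ for all $i$. At the $m$th update of block $i$, let the rule return a $\kappa_i(\varepsilon)$-centre, with respect to $\varepsilon'$, of the proposals of that block numbered $\lceil\sqrt m\rceil,\dots,m$.

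This list has $m-o(m)$ entries, of which at most $\varepsilon m+o(m)$ are faulty. So from some step $k'$ on, every ball containing its sound entries is heavy. By (5), for $k\ge k'$ and $i\in J_k$,

$$e_i^{k+1}\le\gamma\max e_j^l ,$$

where the maximum is over the sources of the sound entries. By induction, $\|x^k-x^*\|_u\le\max_{l\le k'}\|x^l-x^*\|_u$ for all $k$. Hence $L=\limsup\|x^k-x^*\|_u$ is finite. The labels in the maximum tend to infinity by (6). Together with (2) this gives $L\le\gamma L$, so $L=0$.

Now suppose that (b) fails. We claim that in some block, say the first, there are a list and finitely many points $z_j\ne0$ with two properties:

- each $B(z_j,\alpha\|z_j\|_1)$ misses at most a fraction $\varepsilon$ of the list;
- every $x$ satisfies $\|x-z_j\|_1\ge\|z_j\|_1$ for some $j$.

If $\varepsilon\ge1/2$, take the list $(z,-z)$ and the points $\pm z$, for any $z\ne0$. Otherwise $\alpha\kappa_1(\varepsilon)\ge1$, and Lemma 1(iii) applies.

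Take any rule. Let $x^0=0$, $J_k=\{1,\dots,b\}$ and $\tilde x^k=0$. Let $y_1^k$ run periodically through the list, and let $y_i^k=0$ for $i\ne1$. These data determine the iterates. For some $j$ the set

$$K=\{k:\|x_1^k-z_j\|_1\ge\|z_j\|_1\}$$

is infinite, and it contains $0$. Put $x^*=(z_j,0,\dots,0)$ and $s_i(k)=\max(K\cap[0,k])$ for all $i$. Then $s_i(k)\to\infty$ and (4) holds.

With the sources $(i,s_i(k))$, $i=1,\dots,b$, inequality (5) holds in the first block whenever $y_1^k\in B(z_j,\alpha\|z_j\|_1)$. In the other blocks it always holds. So all fault densities are at most $\varepsilon$. Yet $\|x^k-x^*\|_u\ge\|z_j\|_1/u_1$ for all $k\in K$, and (a) fails. □

**Remark 3.** The counterexamples in Theorems 3 and 4 do not rely on (5) being weaker than the hypotheses of [8]. In both, (4) holds, and each sound proposal satisfies $\|y_i^k-x_i^*\|_i/u_i\le\alpha\|\tilde x^k-x^*\|_u$ with $\tilde x^k\ne x^*$. Choose a linear functional $\varphi$ of norm $1/\|\tilde x^k-x^*\|_u$ with $\varphi(\tilde x^k-x^*)=1$. The affine map

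$$G_i^k(x)=x_i^*+\varphi(x-x^*)\,(y_i^k-x_i^*)$$

then produces this proposal and satisfies (3) in block $i$.

The obstruction in Theorem 3 comes from long bursts. For independent faults, the two safeguards together give linear convergence in the whole range (b).

**Theorem 5.** *Let $0\le q<1/2$ and $\alpha\kappa_i(q)<1$ for all $i$. Consider runs with deterministic sets $J_k$ and delay bound $D$, in which every sound update satisfies (5), has an exact tag and has a source in every block. For each block, let its successive updates be faulty independently, each with probability at most $q$. The faulty values are arbitrary.*

*Choose $\varepsilon\in(q,1/2)$ with $\kappa_i(\varepsilon)=\kappa_i(q)$ for all $i$. In (7), replace $y_i^k$ by a $\kappa_i(\varepsilon)$-centre of the last $N$ proposals of block $i$, and $\tilde r_i^k$ by a median of their tags. Then there is an $N_0$, depending only on $\alpha,q,\varepsilon,\theta,b,D$ and the norms, such that for $N\ge N_0$ the convergence is linear almost surely.*

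**Proof.** Put $\gamma=\alpha\max_i\kappa_i(\varepsilon)<1$. Call a modified update *good* if its window contains $N$ proposals of which at most $\varepsilon N$ are faulty. The first $N-1$ updates of each block may use any values and are not good.

A good update at step $k$ satisfies (5) with $\gamma$ in place of $\alpha$. Its source set $\Sigma$ is the union of the source sets of the sound proposals in the window, and all labels lie in $[k-ND,k]$.

The median tag lies between the smallest and the largest sound tag of the window. The largest equals $\max_\Sigma r_j^l$; let this maximum be attained at $(j,l)$. Every sound tag in the window is at least $r_j^{l'}$ for some $l'\in[k-ND,k]$. A radius changes by a factor in $[\theta,1/\theta]$ per step, so $r_j^{l'}\ge\theta^{ND}r_j^l$. Thus (8) holds with $\nu=\theta^{-ND}$.

Choose $a_0\in(0,1]$ with $\gamma\le\theta^{a_0}$. Then $a=a_0/(ND+2)$ satisfies (10) with $\gamma$ in place of $\alpha$. We apply Theorem 2 with the good updates as the sound ones. Since $k_{p+1}\le k_p+(N+1)D$,

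$$\limsup_k\frac{\ln\|x^k-x^*\|_u}{k}\le-\frac{a_0\ln(1/\theta)}{(ND+2)(N+1)D}+\ln\Gamma\cdot\limsup_k\frac{F(k)}k ,\tag{17}$$

where $\Gamma$ does not depend on $N$.

By Hoeffding's inequality, a full window fails to be good with probability at most $e^{-2N(\varepsilon-q)^2}$. Windows of one block whose numbers are congruent modulo $N$ are disjoint, so these events are independent. The strong law of large numbers, applied to each block and residue class, gives

$$\limsup_k F(k)/k\le b\,e^{-2N(\varepsilon-q)^2}\qquad\text{almost surely.}$$

Hence the right-hand side of (17) is negative for all large $N$. □

## 4. Application to linear systems

Consider $Ax=c$, with splittings $A_{ii}=B_i-C_i$ of the diagonal blocks, where the $B_i$ are nonsingular. Put

$$B=\operatorname{diag}(B_1,\dots,B_b),\qquad T=I-B^{-1}A,\qquad P(z)=Tz+B^{-1}c .$$

One inner step of the two-stage method on block $i$ replaces $z_i$ by $P_i(z)$. We assume that the entrywise absolute value $|T|$ has spectral radius below $1$. This holds, for example, if $A$ is a nonsingular M-matrix and $B_i^{-1}\ge0$, $B_i^{-1}C_i\ge0$ for all $i$ [8, Lemma 2(i)].

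Let $v$ be the positive vector $(I-|T|)^{-1}(1,\dots,1)^{\mathrm T}$, scaled so that $\max_\mu v_\mu=1$. Then

$$|T|v\le\alpha v\qquad\text{for some }\alpha\in(0,1).\tag{18}$$

We take $u_i=1$ and let $\|z\|_i$ be the maximum of $|z_\mu|/v_\mu$ over the entries $\mu$ of block $i$.

To cover partial updates and inner iterates together, we define *clean* values of the scalar entries recursively.

- An entry of $x_j^l$ is clean, with source $(j,l)$ and tag $r_j^l$.
- If all entries of a vector $z$ are clean, then each entry of $P(z)$ is clean. Its source set is the union of theirs, and its tag is the largest of theirs.

An update is *regular* if its proposal consists of clean values of the second kind and, where tags are used, it carries the largest of their tags. This allows any positive number of inner steps, reads of half-written blocks, and the use of other processors' inner iterates. All other updates count as faulty.

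**Theorem 6.** *Let $|T|$ have spectral radius below $1$ and let $x^*=A^{-1}c$. Assume (2), and assume (6) for the regular updates.*

(i) *For any $\theta\in(0,1)$ and $r^0>0$, Algorithm 2 with the unweighted maximum norm in its test satisfies (11) with $\beta\le\max\{\theta,\sqrt\alpha\}$ and $\Gamma=10\,\theta^{-4}(\min_\mu v_\mu)^{-2}$.*

(ii) *Suppose that the $m$th update of each block returns the entrywise median of its proposals numbered $\lceil\sqrt m\rceil,\dots,m$. If every block has fault density below $1/2$, then $x^k\to x^*$.*

(iii) *Suppose that the sets $J_k$ are deterministic, that the run has delay bound $D$, and that the updates of each block are faulty independently with probability at most $q<1/2$. Then Algorithm 2, applied to the entrywise medians of the last $N$ proposals and tags, converges linearly almost surely for all sufficiently large $N$.*

**Proof.** Since $P(z)-x^*=T(z-x^*)$, inequality (18) gives

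$$|P(z)_\mu-x_\mu^*|/v_\mu\le\alpha\max_{\mu'}|z_{\mu'}-x_{\mu'}^*|/v_{\mu'} .$$

By induction over the definition, the weighted error of a clean value is at most the largest $e_j^l$ among its sources. For a value of the second kind it is at most $\alpha$ times that number. So regular updates satisfy (5), have exact tags and have a source in every block.

Condition (9) holds with $\chi=1/\min_\mu v_\mu$, and (i) follows from Theorem 2 and Remark 2. For these block norms the entrywise median is a $1$-centre for every $\varepsilon<1/2$. Hence (ii) follows from the first part of the proof of Theorem 4, and (iii) from Theorem 5. □

**Remark 4.** The proof uses only the inequality $\|P(z)-x^*\|_u\le\alpha\|z-x^*\|_u$. It therefore applies equally to nonlinear maps which contract towards $x^*$ in a weighted maximum norm on the scalar entries.
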